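# A shattering-based algorithm and sharp approximation thresholds for sums of nonnegative linear ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how well a sum of $p$ linear ratios, with nonnegative numerators and positive denominators, can be minimized or maximized over a polytope when $p$ is part of the input. Suppose that no $k$ of the denominators can, up to a common scale, range independently over intervals whose endpoints have ratio $\rho$. We give a deterministic algorithm with approximation factor $(1+\epsilon)\rho$. For fixed $k$, $\rho$ and $\epsilon$ it runs in polynomial time, and its branching dimension is bounded independently of $p$. Unless P = NP, a matching hardness result then gives the exact approximation threshold of every class of denominators that is closed under deletion, rescaling and restriction. In particular, it identifies the classes that have a polynomial-time approximation scheme. If the quotient of any two denominators varies by a factor of at most $\kappa$, a minimax linear fractional relaxation attains the factor $\sqrt\kappa$, and for fixed $\kappa>1$ every smaller factor is NP-hard.

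**Keywords:** global optimization; fractional program; linear fractional relaxation; approximation threshold; shattering

**Mathematics Subject Classification:** 90C26, 90C32, 68W25

## 1. Introduction

We consider the sum-of-linear-ratios (SLR) problem

$$
(\mathrm{SLR})\quad
\begin{cases}
\min\ \text{or}\ \max\quad \varphi(x)=\displaystyle\sum_{i=1}^p\frac{c_i(x)}{d_i(x)},\\[2mm]
\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n\mid Ax\le b\}.
\end{cases}
$$

Here $p\ge2$, the data are rational, $\mathcal X$ is nonempty and compact, and $c_i,d_i$ are affine. **Throughout, $c_i\ge0$ and $d_i>0$ on $\mathcal X$.** Remark 2.3 explains what remains true for other signs. Let $\varphi^*$ be the optimal value. An $\alpha$-approximation is a feasible point with $\varphi\le\alpha\varphi^*$ for minimization, or $\varphi\ge\varphi^*/\alpha$ for maximization. Applications in finance, data envelopment analysis and computer vision are listed in [1].

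The difficulty of the problem depends strongly on $p$. One ratio reduces to a linear program by the Charnes–Cooper transformation (CCT) [2], while two ratios are already NP-hard [3]. For fixed $p$ there are fully polynomial approximation schemes [4, 5]. For growing $p$, strong inapproximability is known for related assortment problems [6], and relaxations based on projective transformations have been developed in [7].

Work on branch-and-bound (BB) methods has concentrated on the dimension of the branching space. This dimension is $2p$ in [8], $p$ in [9], and $p-1$ in [1, 10]. Zhang, Sun, Qiao and Gao [1] relax all ratios to linear fractions with the common denominator $d_p$. Their iteration bound is a product of $p-1$ terms, and the $i$th term involves the range $[L_i,U_i]$ of $d_i/d_p$. This suggests that the relevant quantity is the freedom of the denominators to move relative to one another. Two questions follow. Which restrictions on this freedom make the problem tractable for arbitrarily many ratios? And what accuracy does each restriction permit?

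We answer both questions for all hereditary restrictions, that is, those preserved by deleting denominators, rescaling them, and shrinking the cone of their possible values.

1. **Algorithm (Theorem 2.5).** Suppose that no projection of this cone onto $k$ coordinates contains a box $\prod_i[s_i,\rho s_i]$ with $s>0$. For fixed $k,\rho,\epsilon$, this condition can be tested and a $(1+\epsilon)\rho$-approximation can be found in polynomial time. No bound on the rank or the ranges of the denominators is needed.
2. **Classification (Theorem 3.2).** For a hereditary class $\mathcal K$, let $\rho(\mathcal K)$ be the supremum of the ratios $\rho$ for which $\mathcal K$ contains such boxes in all dimensions. Every factor above $\rho(\mathcal K)$ is achievable in polynomial time, and every factor below it is NP-hard.
3. **An explicit relaxation (Theorem 2.1).** If every quotient $d_i/d_j$ varies by a factor of at most $\kappa$, then using all $p$ common denominators simultaneously gives the factor $\sqrt\kappa$. For fixed $\kappa>1$ this is optimal unless P = NP.

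To our knowledge these results are new, but several tools are borrowed. The box condition is a projective version of fat shattering [11], whose relation to cubes in coordinate projections is studied in [12]. Our branching rule adapts the $\epsilon$-net theorem [13] to partial concept classes [14]. Sampling has also been used to approximate bilinear programs [15]. The subproblems are solved through a Minty-type condition, in the spirit of [16]. The hardness proof is a standard use of two-prover games, as in [17].

Section 2 develops the relaxation and the algorithm. Section 3 proves the hardness result and the classification, and computes some thresholds. Section 4 concludes.

## 2. Theoretical framework

### 2.1. Equivalent problem

Let $\mathcal C=\{w=(y,t)\mid Ay\le bt,\ t\ge0\}$. Since $\mathcal X$ is nonempty and compact, the nonzero points of $\mathcal C$ are exactly the points $t(x,1)$ with $t>0$ and $x\in\mathcal X$. Extend $c_i$ and $d_i$ to linear forms in $w$. Then $\varphi$ is constant on rays, and SLR is equivalent to optimizing $\varphi$ over $\mathcal C\setminus\{0\}$.

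Write $d=(d_1,\dots,d_p)$ and $[p]=\{1,\dots,p\}$. The *denominator cone* of the instance is the polyhedral cone

$$K=d(\mathcal C)\subseteq\mathbb R^p_{>0}\cup\{0\}.$$

Define

$$U_{ij}=\max_{x\in\mathcal X}\frac{d_i(x)}{d_j(x)},\qquad \kappa=\max_{i,j}U_{ij}U_{ji}.$$

These numbers are computable by the CCT. The *distortion* $\kappa$ is the largest factor by which a quotient $d_i/d_j$ varies, and $\ln\kappa$ is the projective diameter of $K$ in the sense of [18].

**Definition 2.1.** Let $k\ge2$ and $\rho>1$. The cone $K$ is *$(k,\rho)$-free* if there is no set $T$ of $k$ indices and no $s\in\mathbb R^T_{>0}$ such that the projection of $K$ onto $\mathbb R^T$ contains $\prod_{i\in T}[s_i,\rho s_i]$.

**Lemma 2.1.** *A convex set $D\subseteq\mathbb R^T$ contains $\prod_{i\in T}[s_i,\rho s_i]$ if and only if, for every $\sigma\subseteq T$, some $z^\sigma\in D$ satisfies*

$$z^\sigma_i\ge\rho s_i\quad(i\in\sigma),\qquad z^\sigma_i\le s_i\quad(i\in T\setminus\sigma).\tag{2.1}$$

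*Proof.* For necessity, take the vertices of the box. Conversely, suppose that a point $u$ of the box lies outside the convex hull of the $z^\sigma$. Then some vector $a$ satisfies $a^\top u>a^\top z^\sigma$ for all $\sigma$. For $\sigma=\{i:a_i>0\}$ this contradicts (2.1). □

**Remark 2.1.** Put $z^\sigma=d(w^\sigma)$ with $w^\sigma\in\mathcal C$. Then (2.1) is linear in $s$ and the $w^\sigma$, and by homogeneity we may require $s\ge\mathbf 1$. Thus, for fixed $k$ and rational $\rho$, freeness can be tested with $\binom pk$ linear programs of polynomial size.

We also fix the following quantities, all computable by linear programming. Let $\underline d$ and $\overline d$ be the smallest and largest values of any $d_i$ on $\mathcal X$. Let $\nu$ be the minimum of $\sum_i c_i$ over $\mathcal X$ for the minimization problem, and its maximum for the maximization problem. In both cases

$$\nu/\overline d\le\varphi^*\le\nu/\underline d.\tag{2.2}$$

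If $\nu=0$, a point attaining $\nu$ solves SLR. We therefore assume $\nu>0$ from now on.

### 2.2. Minimax linear fractional relaxation

For $j\in[p]$, define

$$\Psi_j(x)=\frac{1}{d_j(x)}\sum_{i=1}^p\frac{c_i(x)}{U_{ij}},\qquad \Psi(x)=\max_{j\in[p]}\Psi_j(x).$$

The function $\Psi_p$ is obtained by summing the underestimators $\theta^2$ of [1, Eq (2.11)], with zero as the lower bound on each ratio, and adding the last ratio. The function $\Psi$ uses all $p$ choices of the common denominator at once.

**Theorem 2.1.** *Let $\alpha_0=p\sqrt\kappa/(p-1+\sqrt\kappa)$, so that $\alpha_0\le\min\{p,\sqrt\kappa\}$. Then*

$$\Psi(x)\le\varphi(x)\le\alpha_0\Psi(x),\qquad x\in\mathcal X.\tag{2.3}$$

*For both minimization and maximization, a $\sqrt\kappa$-approximation can be computed in time polynomial in the input length, with $p$ and $\kappa$ unrestricted.*

*Proof.* The first inequality follows from $d_i\le U_{ij}d_j$. For the second, assume $\varphi(x)>0$ and put

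$$\pi_i=\frac{c_i(x)}{d_i(x)\varphi(x)},\qquad e_{ij}=\frac{d_i(x)}{U_{ij}d_j(x)}.$$

Then $\pi$ is a probability vector and $\Psi_j(x)=\varphi(x)\sum_i\pi_ie_{ij}$. Also $e_{ii}=1$ and $e_{ij}e_{ji}\ge1/\kappa$, so $e_{ij}+e_{ji}\ge2/\sqrt\kappa$. Averaging over $j$ with weights $\pi_j$ gives

$$\frac{\Psi(x)}{\varphi(x)}\ge\sum_{i,j}\pi_i\pi_je_{ij}\ge\frac1{\sqrt\kappa}+\Big(1-\frac1{\sqrt\kappa}\Big)\sum_i\pi_i^2\ge\frac1{\alpha_0},$$

where the last step uses $\sum_i\pi_i^2\ge1/p$.

To maximize $\Psi$, maximize each $\Psi_j$ by the CCT. By (2.3), the best of these points is an $\alpha_0$-approximation.

Now consider minimization. If $\kappa=1$, then $\varphi=\Psi_1$ and the CCT applies. Otherwise, note that $\Psi(x)\le\gamma$ is a linear system in $x$ for fixed $\gamma$, and that $\nu/(p\overline d)\le\min\Psi\le\nu/\underline d$. Bisection finds a point that minimizes $\Psi$ within the factor

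$$\sqrt\kappa/\alpha_0=1+(\sqrt\kappa-1)/p.$$

Polynomially many steps suffice, because $\kappa>1$ is a rational number of polynomial length. By (2.3), this point is a $\sqrt\kappa$-approximation. □

**Remark 2.2.** For minimization it is essential to take the maximum over $j$ before minimizing. Let $\mathcal X$ be the standard simplex in $\mathbb R^p$, with $c_i=1$ and $d_i=1+(\rho-1)x_i$. Then $\kappa=\rho^2$ and $\varphi^*\ge p-\rho+1$. At the $j$th vertex, $\Psi_j=(p-1+\rho)/\rho^2$. Hence each separate bound $\min\Psi_j$ loses a factor approaching $\kappa$ as $p\to\infty$.

**Remark 2.3.** For numerators of arbitrary sign, let $\underline\mu_i=\min_{\mathcal X}c_i/d_i$ and replace $c_i$ by $c_i-\underline\mu_id_i$. All the algorithmic guarantees in this paper then hold for the objective $\varphi-\sum_i\underline\mu_i$.

A cone is $(2,\rho)$-free exactly when $\kappa<\rho^2$. Theorem 2.1 therefore settles the case $k=2$. The rest of this section treats all $k$.

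### 2.3. Branching rule

We first show that a bounded number of denominators controls almost all the others, for any given weighting of the indices.

Let $H\subseteq\{+,-,*\}^N$. Say that $H$ *shatters* $T\subseteq[N]$ if every vector in $\{+,-\}^T$ is the restriction of a member of $H$. The empty set is shattered exactly when $H\ne\emptyset$. Let $\operatorname{sh}(H)$ be the number of shattered sets. For $J\subseteq[N]$, put

$$Z_H(J)=\max\big\{2^{|\{l:\,h_l=-\}|}\ :\ h\in H,\ h_l=+\text{ for all }l\in J\big\},$$

with $\max\emptyset=0$. The next lemma uses the counting of shattered sets due to Pajor [19], which was applied to partial concept classes in [14].

**Lemma 2.2.** *If $J$ is a uniformly random subset of $[N]$, then $\mathbb E\,Z_H(J)\le\operatorname{sh}(H)$.*

*Proof.* We use induction on $N$. For $N=0$ the two sides are equal.

For $N\ge1$, delete the last coordinate from all members of $H$, from those ending in $+$, and from those ending in $-$. Call the resulting families $H'$, $H_+$ and $H_-$, and put $J'=J\setminus\{N\}$. If $N\in J$, then $Z_H(J)=Z_{H_+}(J')$. If $N\notin J$, then, since $H_-\subseteq H'$,

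$$Z_H(J)\le\max\{Z_{H'}(J'),2Z_{H_-}(J')\}\le Z_{H'}(J')+Z_{H_-}(J').$$

The induction hypothesis gives

$$\mathbb E\,Z_H(J)\le\tfrac12\big(\operatorname{sh}(H')+\operatorname{sh}(H_+)+\operatorname{sh}(H_-)\big).$$

Clearly $\operatorname{sh}(H')\le\operatorname{sh}(H)$. A set $T$ shattered by $H_+$ or $H_-$ is shattered by $H$. If $T$ is shattered by both, then $H$ also shatters $T\cup\{N\}$. Hence $\operatorname{sh}(H_+)+\operatorname{sh}(H_-)\le\operatorname{sh}(H)$, which completes the induction. □

For $0<\eta\le1/2$, set

$$N(\eta)=k\Big\lceil\frac8\eta\log_2\frac2\eta\Big\rceil .$$

**Theorem 2.2.** *Let $K$ be $(k,\rho)$-free, let $z^*\in K\setminus\{0\}$, and let $\pi$ be a probability distribution on $[p]$. For each of the following statements, there is a set $S_1\subseteq[p]$ with $|S_1|\le N(\eta)$ for which it holds.*

*i) If $z\in K$ and $z_i\ge z_i^*$ for all $i\in S_1$, then $\pi\{j:z_j\le z_j^*/\rho\}\le\eta$.*

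*ii) If $z\in K$ and $z_i\le z_i^*$ for all $i\in S_1$, then $\pi\{j:z_j\ge\rho z_j^*\}\le\eta$.*

*Proof.* For i), let a point $z\in K$ label the index $j$ by $+$ if $z_j\ge z_j^*$, by $-$ if $z_j\le z_j^*/\rho$, and by $*$ otherwise. For ii), use $+$ if $z_j\le z_j^*$ and $-$ if $z_j\ge\rho z_j^*$. The rest of the proof is the same in both cases. Write $N=N(\eta)$.

For a sequence $j_1,\dots,j_N$ of indices, let $H$ be the family of label vectors that the points of $K$ induce on it. A shattered set of positions carries distinct indices. By Lemma 2.1 and freeness, it has fewer than $k$ elements. Therefore

$$\operatorname{sh}(H)\le\sum_{i<k}\binom Ni\le(eN/k)^k.$$

Suppose the statement is false. For every $S$ with $|S|\le N$, we can then choose $z^S\in K$ that labels all of $S$ by $+$ and labels a set of $\pi$-measure greater than $\eta$ by $-$.

Draw $j_1,\dots,j_N$ independently from $\pi$, draw $J\subseteq[N]$ uniformly and independently, and put $S=\{j_l:l\in J\}$. Conditionally on $J$ and $(j_l)_{l\in J}$, each position outside $J$ is labeled $-$ by $z^S$ with probability greater than $\eta$. The expected number of such positions is thus at least $\eta N/2$. Jensen's inequality and Lemma 2.2 give

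$$2^{\eta N/2}\le\mathbb E\,Z_H(J)\le(eN/k)^k.$$

With $\tau=N/k$, this says that $f(\tau):=\eta\tau/2-\log_2(e\tau)\le0$.

Now put $L=\log_2(2/\eta)\ge2$ and $\tau_0=8L/\eta$, so that $\tau\ge\tau_0$. The function $f$ is increasing on $[\tau_0,\infty)$, and

$$f(\tau_0)=3L-\log_2(4e)-\log_2L>0.$$

This is a contradiction. □

### 2.4. Region elimination

Theorem 2.2 leaves a small exceptional set of indices. In a minimization problem, one very small exceptional denominator could dominate the objective. The next result allows us to exclude this possibility. Put

$$R=\min\{\kappa,(4\rho)^k\}.$$

**Theorem 2.3.** *Let $K$ be $(k,\rho)$-free and let $z^*\in K\setminus\{0\}$. There is a nonempty set $S_0\subseteq[p]$ with $|S_0|\le k$ such that*

$$z\in K,\quad z_i\le z_i^*\ \ (i\in S_0)\qquad\Longrightarrow\qquad z\le Rz^*.$$

*Proof.* If $R=\kappa$, any singleton works, by the definition of $\kappa$. Otherwise put $\theta=4\rho$ and rescale the coordinates so that $z^*=\mathbf 1$. For nonempty $S$, define

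$$R(S)=\max\{z_j:\ j\in[p],\ z\in K,\ z_i\le1\ (i\in S)\}.$$

The maximum is attained, because $K$ is closed and has finite distortion. Suppose that $R(S)>\theta^k$ whenever $1\le|S|\le k$.

Choose any index $j_0$. For $l=1,\dots,k$, let the point $z^l$ and the index $j_l$ attain $R_l=R(\{j_0,\dots,j_{l-1}\})$. Since $R_l>1$, the indices $j_0,\dots,j_k$ are distinct. The vectors $q^l=z^l/R_l\in K$ satisfy

$$q^l_{j_l}=1,\qquad 0\le q^l\le\mathbf 1,\qquad q^l_{j_m}\le\theta^{-k}\quad(m<l).$$

For $\sigma\subseteq[k]$, let $z^\sigma=\sum_{l\in\sigma}\theta^lq^l\in K$. If $m\in\sigma$, then $z^\sigma_{j_m}\ge\theta^m=\rho\cdot4\theta^{m-1}$. If $m\in[k]\setminus\sigma$, then

$$z^\sigma_{j_m}\le\sum_{l<m}\theta^l+\theta^{-k}\sum_{l\le k}\theta^l\le2\theta^{m-1}+2\le4\theta^{m-1}.$$

Thus (2.1) holds on $\{j_1,\dots,j_k\}$ with $s_{j_m}=4\theta^{m-1}$. By Lemma 2.1, this contradicts freeness. □

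We now define the subproblems. For rational $\epsilon\in(0,1]$, put $\delta=\epsilon/10$ and $\beta=1+\delta$. Then $\beta^5\le1+\epsilon\le2$. Set

$$
\eta=\begin{cases}\delta/(2R)&\text{for minimization},\\ \delta/2&\text{for maximization},\end{cases}
\qquad M=k+N(\eta).\tag{2.4}
$$

Let $G$ be the set of numbers $\underline d\beta^l$, $l=0,1,\dots$, that do not exceed $\overline d$. For nonempty $S\subseteq[p]$ and $g\in G^S$, define the polytope

$$P(S,g)=\{w\in\mathcal C:\ g_i\le d_i(w)\le\beta g_i\ \ (i\in S)\}.$$

It does not contain $0$. If it is nonempty, compute $u_j=\max_{P(S,g)}d_j$ for all $j$, and reduce it to

$$V(S,g)=\{w\in P(S,g):\ d_j(w)\ge u_j/(2R)\ \ (j\in[p])\}.\tag{2.5}$$

The key property is that, in one of these regions, the optimal numerators perform well against the denominators of *every* point.

**Theorem 2.4.** *Let $K$ be $(k,\rho)$-free, let $x^*$ be optimal, and put $w^*=(x^*,1)$. There is a pair $(S,g)$ with $1\le|S|\le M$ such that $w^*\in V(S,g)$ and, for all $w\in V(S,g)$,*

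$$
\sum_{j=1}^p\frac{c_j(w^*)}{d_j(w)}\ \
\begin{cases}\le\beta^2\rho\,\varphi^*&\text{for minimization},\\ \ge\varphi^*/(\beta^2\rho)&\text{for maximization}.\end{cases}\tag{2.6}
$$

*Proof.* Put $z^*=d(w^*)$ and $\pi_j=c_j(w^*)/(z_j^*\varphi^*)$. Take $S_0$ from Theorem 2.3. Take $S_1$ from Theorem 2.2, using part i) for minimization and part ii) for maximization. Let $S=S_0\cup S_1$, and choose $g_i\in G$ with $g_i\le z_i^*<\beta g_i$ for $i\in S$. Then $w^*\in P(S,g)$, and every $w\in P(S,g)$ satisfies

$$z_i^*/\beta\le d_i(w)\le\beta z_i^*,\qquad i\in S.$$

Theorem 2.3, applied to $d(w)/\beta$, gives $z_j^*\le u_j\le2Rz_j^*$ for all $j$. Hence $w^*\in V(S,g)$. Moreover, $z_j^*/d_j(w)\le2R$ for all $w\in V(S,g)$ and all $j$.

The sum in (2.6) equals $\varphi^*\sum_j\pi_jz_j^*/d_j(w)$.

For minimization, apply Theorem 2.2 i) to $\beta d(w)$. Outside a set of $\pi$-measure at most $\eta$, we have $z_j^*/d_j(w)\le\beta\rho$. The sum is therefore at most $(\beta\rho+2R\eta)\varphi^*\le\beta^2\rho\varphi^*$.

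For maximization, apply Theorem 2.2 ii) to $d(w)/\beta$. The sum is at least $(1-\eta)\varphi^*/(\beta\rho)$, and $1-\eta\ge1/\beta$. □

### 2.5. Solving the subproblems

At a point $w$, the linear function $w'\mapsto\sum_jc_j(w')/d_j(w)$ has the value $\varphi(w)$. Consequently, in the region of Theorem 2.4, any point with a poor objective value yields a linear inequality that cuts it off and keeps $w^*$. We round the coefficients of these cuts to control their length.

For $w\in V(S,g)$, define $a(w)\in\mathbb R^p_{\ge0}$ by $a_j(w)=c_j(w)/u_j$. Let $h_j(w)$ be the integer power of $\beta$ with

$$h_j(w)\le u_j/d_j(w)<\beta h_j(w).$$

By (2.5), $1\le h_j(w)\le2R$. For $w,w'\in V(S,g)$,

$$h(w)^\top a(w')\le\sum_j\frac{c_j(w')}{d_j(w)}\le\beta\,h(w)^\top a(w').\tag{2.7}$$

Given an estimate $v$ of $\varphi^*$, the *cut at $w$* is the following inequality in $w'$:

$$
\begin{cases}
h(w)^\top a(w')\le\gamma:=\beta^2\rho v&\text{for minimization},\\
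h(w)^\top a(w')\ge\gamma:=v/(\beta^4\rho)&\text{for maximization}.
\end{cases}\tag{2.8}
$$

Each new point will minimize the Euclidean norm $\|a(w)\|$ subject to the previous cuts. This is a convex quadratic program with rational data, which can be solved exactly in polynomial time [20].

### 2.6. Shattering-based branch-and-cut algorithm

Put $Q=\lceil16\rho^2R^2p/\delta^2\rceil+1$.

**Algorithm 1**

**Require:** an instance of SLR, an integer $k\ge2$, and rational numbers $\rho>1$ and $\epsilon\in(0,1]$.

1. Compute $\kappa,\underline d,\overline d,\nu$, and record a point attaining $\nu$. If $\nu=0$, return it.
2. For every $S$ with $1\le|S|\le M$, every $g\in G^S$ with $P(S,g)\ne\emptyset$, and every $v\in\{\nu/g':g'\in G\}$, set $V_1=V(S,g)$. For $l=1,\dots,Q$, as long as $V_l\ne\emptyset$:
   - compute a minimizer $w^l=(y^l,t^l)$ of $\|a(w)\|^2$ over $V_l$;
   - record the feasible point $y^l/t^l$;
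   - obtain $V_{l+1}$ from $V_l$ by adding the cut (2.8) at $w^l$.
3. Return the best recorded point.

**Theorem 2.5.** *If the denominator cone is $(k,\rho)$-free, then Algorithm 1 returns a $(1+\epsilon)\rho$-approximation, for both minimization and maximization. It examines at most $(1+p|G|)^M|G|$ triples $(S,g,v)$, where*

$$
M=O\Big(\frac{kR}{\epsilon}\log\frac{2R}\epsilon\Big)\ \text{ for minimization},\qquad
M=O\Big(\frac k\epsilon\log\frac2\epsilon\Big)\ \text{ for maximization},
$$

*and $R\le(4\rho)^k$. For fixed $k,\rho,\epsilon$, its running time is polynomial in the input length.*

*Proof.* Take $(S,g)$ from Theorem 2.4. By (2.2), one of the estimates satisfies $\varphi^*\le v\le\beta\varphi^*$. Consider the run for this triple.

By (2.6) and (2.7), $w^*$ satisfies every cut, so it belongs to every $V_l$. Define $w^{Q+1}$ by the same rule as the other iterates, and write $a^l=a(w^l)$ and $h^l=h(w^l)$. Since $u_j\ge d_j(w^*)$,

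$$\|a^l\|\le\|a(w^*)\|\le\sum_j\frac{c_j(w^*)}{u_j}\le\varphi^*\le v.\tag{2.9}$$

Call a step $l\le Q$ *successful* if $(h^l)^\top a^l\le\beta\gamma$ for minimization, or $(h^l)^\top a^l\ge\gamma/\beta$ for maximization. By (2.7), a successful step gives, respectively,

$$\varphi(w^l)\le\beta^2\gamma\le\beta^5\rho\varphi^*,\qquad \varphi(w^l)\ge\gamma/\beta\ge\varphi^*/(\beta^5\rho).$$

Since $\beta^5\le1+\epsilon$, it suffices to show that some step is successful.

Suppose that step $l$ is unsuccessful. The point $w^{l+1}$ satisfies the cut at $w^l$, so

$$|(h^l)^\top(a^{l+1}-a^l)|\ge\frac{\delta\gamma}{\beta}\ge\frac{\delta v}{2\rho}.$$

As $\|h^l\|\le2R\sqrt p$, this yields $\|a^{l+1}-a^l\|\ge\delta v/(4\rho R\sqrt p)$. Furthermore, $a^l$ is the projection of the origin onto the convex set $a(V_l)$, which contains $a^{l+1}$. Hence

$$\|a^{l+1}\|^2\ge\|a^l\|^2+\|a^{l+1}-a^l\|^2\ge\|a^l\|^2+\frac{\delta^2v^2}{16\rho^2R^2p}.$$

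If all $Q$ steps were unsuccessful, we would have $\|a^{Q+1}\|>v$, contrary to (2.9).

It remains to bound the work. A pair $(S,g)$ is described by at most $M$ elements of $[p]\times G$, which gives the number of triples. The bounds on $M$ follow from (2.4).

For fixed $k,\rho,\epsilon$, the number $M$ is bounded and $Q=O(p)$. The size $|G|\le1+\log_\beta(\overline d/\underline d)$ is polynomial in the input length, as are the lengths of $g$, $v$ and the $u_j$. The entries of $h^l$ are powers of $\beta$ in $[1,2R]$, so the lengths of the cuts do not grow with $l$. Thus the algorithm solves polynomially many linear and convex quadratic programs, each of polynomial size. □

**Remark 2.4.** The algorithm never needs to locate all the denominators within a factor $\rho$. Each point of $V(S,g)$ may have its own exceptional indices. This matters because uniform covers of partial concept classes can require superpolynomial size, even in VC dimension one [14].

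### 2.7. Differences among the algorithms

**Table 1.** Branching dimensions and guarantees.

| Method | Branching or grid dimension | Guarantee | Condition for polynomial time |
|---|---|---|---|
| BB methods [1, 8–10] | $2p$, $p$ or $p-1$ | any absolute tolerance | none claimed for growing $p$ |
| Approximation schemes [4, 5] | grows with $p$ | factor $1+\epsilon$ | $p$ fixed |
| Theorem 2.1 | no branching | factor $\sqrt\kappa$ | always polynomial |
| Algorithm 1 | at most $M$ denominators and the objective value | factor $(1+\epsilon)\rho$ on $(k,\rho)$-free instances | $k,\rho,\epsilon$ fixed |

## 3. Approximation thresholds

### 3.1. Hardness on boxes

We use the following consequence of the PCP theorem [21] and parallel repetition [22]. A *Label Cover* instance consists of a bipartite graph with edge set $E$, a finite alphabet $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $f_e$ sends the label of $u$ to the label of $v$. For every $\zeta>0$ there is an alphabet for which it is NP-hard to distinguish two cases:

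- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most $\zeta|E|$ edges.

**Theorem 3.1.** *Let $\rho>1$ be rational and let $1\le\alpha<\rho$. Finding an $\alpha$-approximation is NP-hard, for both minimization and maximization, on instances with $1\le d_i\le\rho$ on $\mathcal X$ for all $i$.*

*Proof.* Given a Label Cover instance, let $\mathcal X$ consist of all families $(x_u)$ of probability distributions on $\Sigma$, one for each vertex, such that

$$x_v(b)=\sum_{a:\,f_e(a)=b}x_u(a),\qquad e=(u,v)\in E,\quad b\in\Sigma.$$

A labeling that satisfies all edges gives an integral point of $\mathcal X$. So if $\mathcal X$ is empty, we answer No.

Otherwise, index the ratios by the pairs $i=(e,b)$, and put $\xi_i=x_v(b)$ for $e=(u,v)$. Then $0\le\xi_i\le1$ and $\sum_i\xi_i=|E|$. If each label is drawn independently from its distribution, the expected number of satisfied edges is $\sum_i\xi_i^2$. In the No case, therefore, $\sum_i\xi_i^2\le\zeta|E|$ throughout $\mathcal X$.

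For minimization, take $c_i=\xi_i$ and $d_i=1+(\rho-1)\xi_i$. In the Yes case, $\varphi^*\le|E|/\rho$. In the No case, the inequality $c_i/d_i\ge\xi_i-\rho\xi_i^2$ gives $\varphi^*\ge(1-\rho\zeta)|E|$.

For maximization, take $c_i=\xi_i$ and $d_i=\rho-(\rho-1)\xi_i$. In the Yes case, $\varphi^*\ge|E|$. In the No case, the inequality $c_i/d_i\le\xi_i/\rho+\xi_i^2$ gives $\varphi^*\le(1/\rho+\zeta)|E|$.

For sufficiently small $\zeta$, an $\alpha$-approximation distinguishes the two cases in either problem. □

### 3.2. Classification of hereditary classes

Let $\mathcal K$ be a family of nonzero polyhedral cones $K\subseteq\mathbb R^p_{>0}\cup\{0\}$, where $p$ may vary. Call $\mathcal K$ *hereditary* if it is closed under:

- deleting some, but not all, of the coordinates;
- multiplying coordinates by positive constants;
- passing to nonzero polyhedral subcones.

Let $\mathrm{SLR}(\mathcal K)$ be the problem restricted to instances whose denominator cone belongs to $\mathcal K$. The nonnegative numerators and the description of $\mathcal X$ are otherwise arbitrary.

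Write $B_k(\rho)$ for the cone generated by $[1,\rho]^k$, and define

$$\rho(\mathcal K)=\sup\big(\{1\}\cup\{\rho>1:\ B_k(\rho)\in\mathcal K\text{ for all }k\}\big)\in[1,\infty].$$

**Theorem 3.2.** *Let $\mathcal K$ be hereditary. The following statements hold for both minimization and maximization.*

*i) For every $\alpha>\rho(\mathcal K)$, the problem $\mathrm{SLR}(\mathcal K)$ has a deterministic polynomial-time $\alpha$-approximation algorithm.*

*ii) For every $1\le\alpha<\rho(\mathcal K)$, finding an $\alpha$-approximation for $\mathrm{SLR}(\mathcal K)$ is NP-hard.*

*In particular, unless P = NP, every factor above $1$ is achievable in polynomial time if and only if $\rho(\mathcal K)=1$, and some constant factor is achievable if and only if $\rho(\mathcal K)<\infty$.*

*Proof.* i) Choose rational numbers $\rho>\rho(\mathcal K)$ and $\epsilon\in(0,1]$ with $(1+\epsilon)\rho\le\alpha$. There is a $k\ge2$ with $B_k(\rho)\notin\mathcal K$.

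Suppose that some $K\in\mathcal K$ is not $(k,\rho)$-free. Deleting coordinates and rescaling then gives a member of $\mathcal K$ that contains $B_k(\rho)$. Passing to a subcone gives $B_k(\rho)\in\mathcal K$, a contradiction. Hence Theorem 2.5 applies to every instance of $\mathrm{SLR}(\mathcal K)$.

ii) Choose a rational $\rho$ with $\alpha<\rho<\rho(\mathcal K)$. Closure under subcones gives $B_p(\rho)\in\mathcal K$ for all $p$. Each instance in Theorem 3.1 has its denominator cone inside $B_p(\rho)$, so it is an instance of $\mathrm{SLR}(\mathcal K)$. □

### 3.3. Applications to particular classes

**Corollary 3.1.** *Fix a real number $\lambda\ge1$ and an integer $r\ge1$. Each condition in Table 2 defines a hereditary class with the stated value of $\rho(\mathcal K)$. In case (a), the factor $\sqrt\lambda$ itself is achievable in polynomial time.*

**Table 2.** Thresholds of some hereditary classes.

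| Case | Condition on the denominator cone $K$ | $\rho(\mathcal K)$ |
|---|---|---|
| (a) | The distortion is at most $\lambda$. | $\sqrt\lambda$ |
| (b) | There is a linear subspace $F$ of dimension at most $r$ such that each $z\in K$ satisfies $\ell\le z\le\lambda\ell$ for some $\ell\in F$. | $\lambda$ |
| (c) | After rescaling the coordinates, $z_1\le\dots\le z_p\le\lambda z_1$ on $K$. | $1$ |

*Proof.* The three closure properties are immediate in each case.

(a) For $k\ge2$, the distortion of $B_k(\rho)$ is $\rho^2$. Theorem 2.1 attains the threshold.

(b) The choice $F=\mathbb R\mathbf 1$ shows that $B_k(\lambda)$ belongs to the class for every $k$. Suppose that $B_{r+1}(\rho)$ belongs to it for some $\rho>\lambda$. The vertex of $[1,\rho]^{r+1}$ that equals $\rho$ exactly on $\sigma$ gives an $\ell\in F$ with $\ell_i\ge\rho/\lambda$ on $\sigma$ and $\ell_i\le1$ elsewhere. By Lemma 2.1, $F$ contains $[1,\rho/\lambda]^{r+1}$. This contradicts $\dim F\le r$.

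(c) If the ordering holds on $\prod_{i=1}^k[s_i,\rho s_i]$, then $\rho s_i\le s_{i+1}$ for $i<k$, and $s_k\le\lambda s_1$. Thus $\rho^{k-1}\le\lambda$, which fails for large $k$ whenever $\rho>1$. □

For $\lambda>1$, all three classes contain cones of arbitrarily large dimension. In case (b) the algorithm is not given the subspace $F$ and does not compute it, and for $r\ge2$ the distortion is also unbounded.

## 4. Conclusions

For sums of nonnegative linear ratios, large boxes in the projections of the denominator cone are the only obstruction to polynomial-time approximation within a hereditary class. If boxes of ratio $\rho$ occur in all dimensions, every factor below $\rho$ is NP-hard. If they do not, branching on boundedly many denominators and adding linear cuts achieves every factor above $\rho$. For bounded distortion, the common-denominator idea of [1] attains the optimal factor $\sqrt\kappa$ once all denominators are used together.

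Some limitations remain. The exponent $M$ is large, so Algorithm 1 is a complexity result and is not proposed as a practical solver. The relaxation of Section 2.2 needs only linear programs, but we have not tested it numerically. We also do not decide whether the factor $\rho(\mathcal K)$ itself is attainable for every class, or whether the exponent for minimization can be made polynomial in $k$ when the distortion is unbounded. Classes that restrict numerators and denominators jointly are a natural next case.
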